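\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\vc}{\mathrm{vec}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\bO}{\boldsymbol\Omega}
\newcommand{\bS}{\boldsymbol\Sigma}
\newcommand{\bT}{\boldsymbol\Theta}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}

\title{A Sharp Detection Boundary for the Mean Matrix in High-Dimensional Transposable Data with Few Subjects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We test a linear hypothesis about the mean of $N$ independent and identically distributed data matrices when $N$ is fixed and both matrix dimensions grow. The errors may be dependent and non-normal, with unknown distribution. We assume four trace conditions on their covariance matrix, and that the standardized inner product of two error matrices has asymptotically normal moments. Let $\lambda$ be the squared operator norm of the departure from the hypothesis and let $\tau$ be the Frobenius norm of the error covariance matrix. For known $\tau$, we prove that the minimax risk vanishes if and only if $(N-1)\lambda\geq\tau$. Relative to white normal noise, the unknown error distribution thus costs exactly one subject. For fully symmetric covariance matrices, we obtain the limiting minimax risk in closed form at every signal strength. For $N\geq3$, a studentized test succeeds above the boundary with no knowledge of the covariance matrix, and with $\tau$ replaced by the norm of the nearest Kronecker product. The tests use traces of products in which neighbouring matrices come from different subjects. The least favourable data are random orthogonal matrices.
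\end{abstract}

\section{Introduction}\label{intro}
Data are called transposable when each subject supplies a matrix whose rows and columns both index variables of interest (Allen and Tibshirani, 2010). Expression levels of many genes in many tissues are a typical case. Such studies have few subjects, the measurements on a subject are dependent in both directions, and little is known about their distribution. A basic question is how small a structure in the mean can be detected in these circumstances.

To state the problem, let $\m X_1,\ldots,\m X_N$ be independent and identically distributed (i.i.d.) $r\times c$ matrices with mean $\m M$, and consider
\begin{equation}\label{hyp}
\mathrm H_0:\m M\m P=\m 0\quad\text{vs.}\quad \mathrm H_1:\m M\m P\neq\m 0,
\end{equation}
where $\m P$ is a known orthogonal projection of rank $p$. Touloumis, Tavar\'e and Marioni (2015) wrote in this form the hypothesis that the mean vector is constant within each of several groups of columns. Building on Bai and Saranadasa (1996) and Chen and Qin (2010), they tested it with
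$$G_N=\frac1{N(N-1)}\sum_{i\neq j}\tr(\m Y_i^T\m Y_j),\qquad \m Y_i=\m X_i\m P .$$
Their test needs no model for the dependence. Its local power is governed by $N\|\m M\m P\|_F^2/\tau$, where $\tau$ is the Frobenius norm of the covariance matrix of $\vc(\m Y_i)$, and it stays below one at every finite value of this ratio.

The statistic $G_N$ treats $\m Y_i$ as a long vector. Yet a departure such as one overlooked group of tissues has rank one, as do the alternatives in the main power simulations of Touloumis et al.\ (2015). Put $\lambda=\|\m M\m P\|_\op^2$. For white normal noise and comparable dimensions, rank-one alternatives undergo a phase transition at $N\lambda=\tau$: detection is consistent above this boundary and not below it (Baik, Ben Arous and P\'ech\'e, 2005; Onatski, Moreira and Hallin, 2013). The usual test is based on the largest singular value of the sample mean. Its null distribution depends on the error distribution, so it is not available in the nonparametric problem.

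Existing extensions of this transition retain a model for the noise. Zhang and Mondelli (2024) treat normal noise with Kronecker covariance, De and Kunisky (2025) treat a variance profile, and Ding, Hopkins and Steurer (2020) treat independent heavy-tailed entries. The closest work is that of Bao, Cheong, Lee and Li (2025), who develop an idea of Chen, Cheng and Fan (2021). They take $N=2$ and noise with independent entries, up to a finite-rank multiplicative perturbation. They show that $\m Y_1\m Y_2^T$ has an outlying eigenvalue once $\lambda$ exceeds the operator norm of the matrix of variances. We know of no earlier sharp boundary, over all tests, for a fixed number of subjects whose errors have unknown dependence and unknown distribution.

The main contribution of this paper is such a boundary. Our results hold as $r$ and $p$ both diverge, under the trace conditions~(\ref{cov}) and the moment condition~(\ref{mom}) below.
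\begin{enumerate}
\item For each fixed $N\geq2$ and known $\tau$, the minimax risk vanishes if and only if $(N-1)\lambda\geq\tau$. For fully symmetric covariance matrices, which include Kronecker products and their sums, its limit at $\lambda=s\tau$ below the boundary is
$$2\Phi(-\omega/2),\qquad \omega^2=-\tfrac12\log\{1-(N-1)^2s^2\}-\tfrac{N-1}2\log(1-s^2),$$
where $\Phi$ is the standard normal distribution function (Theorem~\ref{minimax}). The statistic $G_N$ captures only the first term of the power series of $\omega^2$.
\item For $N\geq3$, a studentized test that uses no information on the covariance matrix has limiting power arbitrarily close to one when $(N-1)\lambda\geq\rho+\varepsilon\tau$ for a fixed $\varepsilon>0$. Here $\rho\leq\tau$ is the norm of the Kronecker product nearest to the covariance matrix (Theorem~\ref{student}).
\item Both results rest on a joint central limit theorem for traces of products of the data matrices in which neighbouring factors come from different subjects (Theorem~\ref{clt}).
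\end{enumerate}

Some of our tools have a history. Cycle statistics were used for spectrum estimation by Kong and Valiant (2017) and for spiked models by Banerjee and Ma (2022). Non-backtracking products of matrices appear in Bordenave and Collins (2019). Normal limits for traces of words are known for invariant ensembles and for independent entries (Mingo and Speicher, 2006; Redelmeier, 2014; Dubach and Peled, 2021), and Schenker and Schulz-Baldes (2007) allow sparse correlations in a single matrix. We show that, for our words, conditions on the covariance matrix and on one scalar variable are enough. Our lower bound ends with a version of the conditioning argument of Janson (1995). Its main ingredients, the least favourable family and a sharp bound on the second moment of its likelihood ratio, appear to be new.

The article is organized as follows. Section~\ref{stat} gives the framework, the statistics and the theorems. Section~\ref{examples} works out two examples, and Section~\ref{disc} discusses what remains open. All proofs are in the Appendices.

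\section{Test Statistics for the Mean Matrix}\label{stat}
Write the projected data as
\begin{equation}\label{model}
\m Y_i=\bT+\m W_i,\qquad i=1,\ldots,N,
\end{equation}
where $\bT=\m M\m P$ and the $\m W_i$ are i.i.d.\ with mean zero and finite moments of all orders. Let $\bO$ be the covariance matrix of $\vc(\m W_1)$, with elements $\Omega_{ab,a'b'}=\E[W_{1ab}W_{1a'b'}]$, and let $\tau=\|\bO\|_F>0$. We need four matrices derived from $\bO$:
\begin{gather*}
(\bO^\Gamma)_{ab,a'b'}=\Omega_{ab',a'b},\qquad \m R_{(a,a'),(b,b')}=\Omega_{ab,a'b'},\\
(\m V_1)_{aa'}=\sum_b(\bO^2)_{ab,a'b},\qquad (\m V_2)_{bb'}=\sum_a(\bO^2)_{ab,ab'} .
\end{gather*}
The $r^2\times c^2$ matrix $\m R$ has Frobenius norm $\tau$. Its largest singular value $\rho$ is the Frobenius norm of the Kronecker product nearest to $\bO$ (Van Loan and Pitsianis, 1993). As in spatio-temporal statistics (Gneiting, 2002), we call $\bO$ \emph{fully symmetric} if $\bO^\Gamma=\bO$. This property is assumed only where stated.

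Limits are taken along a sequence of dimensions and distributions, with $N$ fixed except in Corollary~\ref{large}. Writing $\langle\m A,\m B\rangle=\tr(\m A^T\m B)$, we assume that
\begin{equation}\label{cov}
\tr(\bO^4)+\tr\{(\bO^\Gamma)^4\}+\tr(\m V_1^2)+\tr(\m V_2^2)=o(\tau^4)
\end{equation}
and
\begin{equation}\label{mom}
\E\big[\langle\m W_1,\m W_2\rangle^k\big]/\tau^k\rightarrow\gamma_k\quad\text{for every }k\geq1,
\end{equation}
where $\gamma_k$ is the $k$-th moment of $\mathrm N(0,1)$. The first term in~(\ref{cov}) gives the covariance condition of Touloumis et al.\ (2015). The last two force $\min(r,p)\to\infty$. Condition~(\ref{mom}) says that one summand of $G_N$ has asymptotically normal moments under $\mathrm H_0$. Section~\ref{class} verifies both conditions in standard models.

A \emph{word of order $\ell$} is a sequence $w=(i_1,\ldots,i_{2\ell})$ of subjects such that $i_t\neq i_{t+1}$ for all $t$, positions being read modulo $2\ell$. Words are proper colourings of a cycle, so their number is $D_\ell=(N-1)^{2\ell}+N-1$. Define
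$$T_w=\tr\big(\m Y_{i_1}^T\m Y_{i_2}\m Y_{i_3}^T\m Y_{i_4}\cdots\m Y_{i_{2\ell-1}}^T\m Y_{i_{2\ell}}\big),\qquad S_\ell=\sum_{w\text{ of order }\ell}T_w,$$
so that $G_N=S_1/D_1$. The value of $T_w$ is unchanged by the group $\Pi_\ell$ of the $2\ell$ maps $t\mapsto t+2j$ and $t\mapsto2j+1-t$ of the positions. We call $w$ a \emph{square} if $\ell$ is even and $i_{t+\ell}=i_t$ for all $t$. Finally, let
$$m_\ell=\tr\{(\bT^T\bT)^\ell\},\qquad v_\ell=\tr\{(\m R^T\m R)^\ell\},\qquad \tilde v_\ell=\tr\{(\m R^T\m R)^\ell\m K\},$$
where $\m K$ is the permutation matrix that exchanges $(b,b')$ and $(b',b)$. Then $m_\ell\geq\lambda^\ell$ and $\rho^{2\ell}\leq v_\ell\leq\rho^{2\ell-2}\tau^2$. Under full symmetry $\m R\m K=\m R$, and so $\tilde v_\ell=v_\ell$. The following theorem is proved in Appendix~\ref{appA}. The requirement $\tau\to1$ only fixes the units.

\begin{theorem}\label{clt}
Fix $N\geq2$. Under model~(\ref{model}) and conditions~(\ref{cov}) and~(\ref{mom}), suppose that $\tau\to1$ and $\|\bT\|_F=O(1)$. Then every joint moment of the $T_w$ differs by $o(1)$ from the same moment of a jointly normal family $(\xi_w)$ in which words of different orders are independent and, for words of order $\ell$,
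$$\E[\xi_w]=m_\ell+1\{w\text{ is a square}\}\,\tilde v_{\ell/2},\qquad \mathrm{cov}[\xi_w,\xi_{w'}]=v_\ell\,\#\{\pi\in\Pi_\ell:w'=w\circ\pi\}.$$
In particular, $S_1,S_2,\ldots$ are asymptotically independent and normal, with means $D_\ell m_\ell+1\{\ell\text{ even}\}D_{\ell/2}\tilde v_{\ell/2}$ and variances $2\ell D_\ell v_\ell$.
\end{theorem}

To construct a test, let $N\geq3$ and let $\ell$ be one or an odd prime. Among the words of order $\ell$ that are fixed only by the identity of $\Pi_\ell$, select one from each orbit. No reflection fixes a word, because it exchanges two neighbouring positions. The number of selected words is therefore
$$K_1=\frac{N(N-1)}2,\qquad K_\ell=\frac{(N-1)^{2\ell}-(N-1)^2}{2\ell}\quad(\ell\text{ an odd prime}).$$
By Theorem~\ref{clt}, their traces behave like an i.i.d.\ sample from $\mathrm N(m_\ell,v_\ell)$. Denote the sample mean and standard deviation by $\bar T_\ell$ and $\hat\sigma_\ell$. Let $q_\ell$ be the upper $\alpha/2$-quantile of Student's distribution with $K_\ell-1$ degrees of freedom. For an odd prime $\ell$, the proposed test rejects $\mathrm H_0$ in~(\ref{hyp}) when
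\begin{equation}\label{test}
\sqrt{K_1}\,\bar T_1>q_1\hat\sigma_1\qquad\text{or}\qquad\sqrt{K_\ell}\,\bar T_\ell>q_\ell\{\hat\sigma_\ell+(\hat\sigma_1/\ell)^\ell\}.
\end{equation}

\subsection{Remarks}
The first rule in~(\ref{test}) studentizes $G_N$ for fixed $N$, as in Li (2023). The small term $(\hat\sigma_1/\ell)^\ell$ in the second rule protects the level when $\rho/\tau\to0$. The test is invariant to rescaling and to orthogonal transformations of the rows and of the columns of the $\m Y_i$.

The sum $S_\ell$ is the trace of the $\ell$-th power of the $Nc\times Nc$ matrix whose $(i,k)$ block is $\sum_{j\notin\{i,k\}}\m Y_i^T\m Y_j$. It can thus be computed without listing the words, at a cost that is linear in $r$.

Taking $\m Y_i=\m Q\m X_i\m P$, for a second projection $\m Q$, gives the same results for the hypothesis $\m Q\m M\m P=\m 0$. With two centring matrices, this is the additive model $\m M=\boldsymbol\mu\m 1_c^T+\m 1_r\boldsymbol\nu^T$.

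\subsection{Asymptotic power}
The next theorem, proved in Appendix~\ref{appB}, places no restriction on the rank or on the singular vectors of $\m M\m P$.

\begin{theorem}\label{student}
Fix $N\geq3$ and $\alpha\in(0,1)$, and assume model~(\ref{model}) and conditions~(\ref{cov}) and~(\ref{mom}). Under $\mathrm H_0$, test~(\ref{test}) rejects with probability at most $\alpha+o(1)$. For all $\varepsilon,\delta>0$ there is an $\ell_0=\ell_0(\alpha,\varepsilon,\delta)$ such that, for each fixed odd prime $\ell\geq\ell_0$, its power is at least $1-\delta-o(1)$ whenever
$$(N-1)\|\m M\m P\|_\op^2\geq\rho+\varepsilon\tau .$$
\end{theorem}

\subsection{Minimax risk}
We now ask what any test can achieve. For an error distribution $F$, let
$$d(F)=\frac{\text{left side of (\ref{cov})}}{\tau^4}+\sum_{k\geq1}2^{-k}\min\Big\{1,\big|\E[\langle\m W_1,\m W_2\rangle^k]/\tau^k-\gamma_k\big|\Big\},$$
so that~(\ref{cov}) and~(\ref{mom}) together mean $d(F)\to0$. We treat $\tau$ as known and use it as the unit. Thus, let $\mathcal F(\eta)$ contain the distributions with $d(F)\leq\eta$ and $|\tau-1|\leq\eta$. For $s>0$, the minimax risk is
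$$\mathcal R(\eta)=\inf_\phi\Big\{\sup_{F\in\mathcal F(\eta),\ \m M\m P=\m 0}\E[\phi]+\sup_{F\in\mathcal F(\eta),\ \|\m M\m P\|_\op^2\geq s}\E[1-\phi]\Big\},$$
where $\phi$ ranges over all tests based on $\m X_1,\ldots,\m X_N$. Along any sequence with $\min(r,p)\to\infty$, put
$$\underline{\mathcal R}=\lim_{\eta\downarrow0}\liminf\mathcal R(\eta),\qquad\overline{\mathcal R}=\lim_{\eta\downarrow0}\limsup\mathcal R(\eta).$$
Let $\beta_\ell=D_\ell s^{2\ell}/(2\ell)$, $\omega^2=\sum_{\ell\geq1}\beta_\ell$ and $\omega_{\rm odd}^2=\sum_{\ell\text{ odd}}\beta_\ell$. Both series diverge if $(N-1)s\geq1$. Otherwise
\begin{equation}\label{omega}
\omega^2=-\tfrac12\log\{1-(N-1)^2s^2\}-\tfrac{N-1}{2}\log(1-s^2).
\end{equation}
Our main result is proved in Appendices~\ref{appC} and~\ref{appD}.

\begin{theorem}\label{minimax}
Fix $N\geq2$ and $s>0$, and let $\min(r,p)\to\infty$.
\begin{enumerate}
\item[(a)] We have $2\Phi(-\omega/2)\leq\underline{\mathcal R}\leq\overline{\mathcal R}\leq2\Phi(-\omega_{\rm odd}/2)$. Hence the limiting minimax risk is zero if $(N-1)s\geq1$ and positive if $(N-1)s<1$.
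\item[(b)] If $\mathcal F(\eta)$ is restricted to fully symmetric covariance matrices, then $\underline{\mathcal R}=\overline{\mathcal R}=2\Phi(-\omega/2)$.
\end{enumerate}
\end{theorem}

The upper bounds use truncations of $\sum_\ell s^\ell S_\ell/(2\ell)$. In the lower bound, the null data are uniformly distributed orthogonal matrices. Under the alternative, their distribution is tilted towards a hidden rank-one direction. The data remain orthogonal, so $\m Y_i^T\m Y_i$ and $\m Y_i\m Y_i^T$ reveal nothing about the mean. Each factor of an informative product must then be followed by one of the other $N-1$ subjects, which explains the boundary.

The loss of one subject disappears as $N$ grows, and the error curve known for spiked normal models (Onatski et al., 2013) is recovered.

\begin{corollary}\label{large}
Let $N\to\infty$ and $\min(r,p)\to\infty$ at arbitrary relative rates, and let $s=t/N$ for a fixed $t>0$. Then $\overline{\mathcal R}=0$ if $t\geq1$. If $t<1$, then $\underline{\mathcal R}\geq2\Phi(-\omega_\infty/2)$, where $\omega_\infty^2=-\frac12\log(1-t^2)$. For fully symmetric covariance matrices, both $\underline{\mathcal R}$ and $\overline{\mathcal R}$ equal this bound.
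\end{corollary}

\subsection{Class of error distributions under consideration}\label{class}
Let $\bS$ be the covariance matrix of $\vc(\m X_1)$. If $\bS=\bS_2\otimes\bS_1$, then $\bO$ is fully symmetric, $\rho=\tau$, and~(\ref{cov}) is equivalent to
$$\tr(\bS_1^4)=o\{\tr^2(\bS_1^2)\}\quad\text{and}\quad\tr[(\m P\bS_2)^4]=o\{\tr^2[(\m P\bS_2)^2]\}.$$

Next, let $\bS$ be any matrix with eigenvalues bounded away from $0$ and $\infty$, and let $\min(r,p)\to\infty$. Then $\tau^2$ is of order $rp$, while $\tr(\bO^4)=O(rp)$, $\tr(\m V_1^2)=O(rp^2)$ and $\tr(\m V_2^2)=O(r^2p)$. Hence~(\ref{cov}) holds if $\bS$ is fully symmetric. It also holds with no symmetry if $r/p\to\infty$. Indeed, in a suitable basis $\bO^\Gamma$ is a $p\times p$ array of blocks of $\bO$, so that $\|\bO^\Gamma\|_\op\leq p\|\bO\|_\op=o(\tau)$. The condition on $\bO^\Gamma$ excludes, for example, symmetric noise matrices with i.i.d.\ entries above the diagonal.

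Given~(\ref{cov}), condition~(\ref{mom}) holds whenever $\vc(\m W_1)=\m B\m z$ and $\m z$ has independent standardized coordinates with uniformly bounded moments of each order. In that case, for $k\geq3$, the $k$-th cumulant tensor of $\m W_1$ has squared Frobenius norm at most
$$C_k\sum_{j,j'}|(\m B^T\m B)_{jj'}|^k\leq C_k\|\bO\|_\op^{k-2}\tau^2=o(\tau^k),$$
and Lemma~\ref{tensor} applies. Appendix~\ref{appD} shows that random orthogonal matrices also satisfy both conditions.

\section{Two Examples}\label{examples}
\subsection{An overlooked group of columns}
Let $N=8$, let the covariance matrix be a Kronecker product, and let $\m M\m P$ have rank one with $\lambda=s\tau$. By Theorem~\ref{clt}, the $5\%$ test based on $G_N$ with known $\tau$ has limiting power $\Phi(\sqrt{28}\,s-1.645)$. At the boundary $s=1/7$ this is $0.19$, whereas Theorem~\ref{minimax} shows that both error probabilities can be made to vanish. At $s=2/7$ it is $0.45$. There the limiting noncentrality $\sqrt{K_\ell}\,s^\ell$ of the Student statistic is $1.5$ for $\ell=1$, $3.3$ for $\ell=3$ and $10.1$ for $\ell=5$.

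\subsection{Errors far from a Kronecker product}
For uncorrelated entries, $\rho$ and $\tau$ are the operator and Frobenius norms of the matrix of variances. Thus $\rho$ reduces to the threshold of Bao et al.\ (2025). For independent normal errors with unit variance on a band of fixed width and zero variance elsewhere, $\rho/\tau\to0$. Theorem~\ref{student} then gives limiting power near one at $\lambda=\varepsilon\tau$ for any $\varepsilon>0$. Against the same rank-one signals, the limiting power of $G_N$ approaches its level as $\varepsilon\downarrow0$.

The quantity $\rho$ in Theorem~\ref{student} cannot be lowered at any limiting ratio $\rho/\tau\in(0,1]$. To see this, extend each $n\times n$ matrix of Appendix~\ref{appD}, on new rows and columns, by an independent $n\times n$ diagonal matrix with i.i.d.\ $\mathrm N(0,\kappa/\sqrt n)$ diagonal elements. Conditions~(\ref{cov}) and~(\ref{mom}) persist, $\rho\to1$ and $\tau^2\to1+\kappa^2$. The added block carries no information, so the risk stays positive when $(N-1)s<1$.

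\section{Discussion}\label{disc}
Under conditions~(\ref{cov}) and~(\ref{mom}), the phase transition for low-rank signals survives unknown dependence and non-normality, and it moves from $N\lambda=\tau$ to $(N-1)\lambda=\tau$. The statistic of Touloumis et al.\ (2015) is the first of a sequence of asymptotically independent statistics, and together these statistics reach the minimax boundary.

The results have limitations. They require moments of all orders, where Touloumis et al.\ (2015) require eight. They also require both dimensions to be large, so they do not cover studies with only a handful of tissues. We have not examined finite-sample accuracy, and long words are needed near the boundary.

Two questions remain open. The least favourable errors are not normal, and their distribution varies with the direction of the mean, as the nonparametric problem permits. We have not determined the boundary when the errors are known to be normal. We have also not determined the exact risk below the boundary without full symmetry, where Theorem~\ref{minimax}(a) gives only bounds.

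\appendix
\section{Proof of Theorem~\ref{clt}}\label{appA}
For a tensor, $\|\cdot\|$ denotes the Frobenius norm. A \emph{network} is a product of elements of several tensors, summed over all indices, in which every index occurs exactly twice and in two different tensors.

\begin{lemma}\label{net}
The absolute value of a network is at most the product of the norms of its tensors. Suppose that $I$ is the set of all indices shared by two of its tensors $A$ and $B$. Then $\|A\|$ may be replaced in this bound by the operator norm of $A$, arranged as a matrix with columns indexed by $I$.
\end{lemma}

\noindent\emph{Proof.} Summing over $I$ merges $A$ and $B$ into a matrix product, and $\|AB\|\leq\|A\|_\op\|B\|\leq\|A\|\|B\|$. The result is a network with one tensor fewer, so induction applies.\qed

Let $\m Z$ be a centred normal matrix with the same covariance matrix as $\m W_1$. Put $\mathcal M_k=\E[\m W_1^{\otimes k}]$ and $\mathcal G_k=\E[\m Z^{\otimes k}]$.

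\begin{lemma}\label{tensor}
If $\tr(\bO^4)=o(\tau^4)$, the following are equivalent: (i) condition~(\ref{mom}); (ii) $\|\mathcal M_k-\mathcal G_k\|=o(\tau^{k/2})$ for all $k$; (iii) for all $k\geq3$, the $k$-th cumulant tensor of $\m W_1$ has norm $o(\tau^{k/2})$.
\end{lemma}

\noindent\emph{Proof.} Take $\tau=1$. By independence, $\|\mathcal M_k\|^2=\E[\langle\m W_1,\m W_2\rangle^k]$. For odd $k$ we have $\mathcal G_k=0$ and $\gamma_k=0$, so (i) and (ii) agree.

Let $k$ be even and put $Q(\m A)=\vc(\m A)^T\bO\,\vc(\m A)$. The variable $Q(\m Z)$ is a convex combination of independent $\chi_1^2$ variables. It has mean one, variance $2\tr(\bO^4)\to0$ and bounded moments. Hence $\|\mathcal G_k\|^2=\gamma_k\E[Q(\m Z)^{k/2}]\to\gamma_k$, and (ii) implies (i). Conversely, Jensen's inequality gives
$$\langle\mathcal M_k,\mathcal G_k\rangle=\gamma_k\E[Q(\m W_1)^{k/2}]\geq\gamma_k\{\tr(\bO^2)\}^{k/2}=\gamma_k .$$
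Thus (i) yields $\|\mathcal M_k-\mathcal G_k\|^2\leq\gamma_k-2\gamma_k+\gamma_k+o(1)$.

Finally, moment tensors are fixed linear combinations of tensor products of cumulant tensors, with indices permuted, and conversely. The norm is multiplicative over tensor products. The first two cumulants of $\m Z$ are those of $\m W_1$, and its other cumulants vanish. Hence (ii) and (iii) are equivalent.\qed

\noindent\emph{Reduction to normal errors.} Consider $\E[T_{w_1}\cdots T_{w_k}]$, where repeated words are given separate sets of positions. Each position $x$ carries a row index, shared with one neighbour $x^{\rm r}$, and a column index, shared with the other neighbour $x^{\rm c}$. For order one, $x^{\rm r}=x^{\rm c}$.

Expand each factor as $\bT+\m W_i$ and take expectations. Each term consists of copies of $\bT$ and at most one moment tensor per subject. Neighbouring positions belong to different subjects, so no index occurs twice in the same tensor, and the term is a network. All norms are bounded. By Lemmas~\ref{net} and~\ref{tensor}, we may replace the moment tensors by their normal counterparts, one subject at a time, with a total error of $o(1)$.

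\medskip\noindent\emph{Normal errors.} By Wick's formula, the moment is now a sum over partial matchings $\pi$ of the positions in which matched positions have the same subject. Each matched pair contributes a copy of the four-index tensor $\bO$, and each unmatched position contributes a copy of $\bT$. Every term is again a network, and the number of terms is fixed.

Arrange $\bO$ as a matrix with columns indexed by a set $I$ of its four indices. If $I$ has one or three elements, the squared operator norm is $\|\m V_1\|_\op$ or $\|\m V_2\|_\op$. If $I$ consists of one row index and one column index, the matrix is $\bO$ or $\bO^\Gamma$. By~(\ref{cov}), all these operator norms are $o(1)$. By Lemma~\ref{net}, a term is therefore $o(1)$ unless the following holds: whenever a copy of $\bO$ shares an index with another tensor, it shares exactly its two row indices, exactly its two column indices, or all four indices.

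Consider a term with this property and a matched pair $\{x,y\}$. The tensor at $x^{\rm r}$ shares the row index of $x$, so it also shares the row index of $y$. It therefore contains $y^{\rm r}$, which means that $\{x^{\rm r},y^{\rm r}\}$ is a matched pair. In the same way, $\{x^{\rm c},y^{\rm c}\}$ is a matched pair. Thus the matched positions form a union of entire words, and $\pi$ commutes with both neighbour maps. It follows that $\pi$ carries each matched word onto a word of the same order by an element of $\Pi_\ell$. There are three possibilities for a word of order $\ell$.
\begin{enumerate}
\item It is unmatched, and contributes the factor $m_\ell$.
\item It is matched to another word. The $2\ell$ copies of $\m R$ are joined in a cycle, alternately along pairs of row indices and pairs of column indices. The two words contribute $v_\ell$ for each element of $\Pi_\ell$ that carries one to the other.
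\item It is matched to itself. A reflection would match two neighbours, so $\pi$ is the rotation by $\ell$, $\ell$ is even, and the word is a square. The pairs $\{t,t+\ell\}$, $t=1,\ldots,\ell$, give a cycle of $\ell$ copies of $\m R$ which closes with the two column indices exchanged. The factor is $\tilde v_{\ell/2}$.
\end{enumerate}
The sum of these terms is Wick's formula for $\E[\xi_{w_1}\cdots\xi_{w_k}]$. The statement about $S_\ell$ follows because $|\Pi_\ell|=2\ell$ and there are $D_{\ell/2}$ squares of even order $\ell$.\qed

In the remaining proofs we pass to subsequences along which $\rho$ and all the $v_\ell$ and $\tilde v_\ell$ converge, and along which either $m_1\to\infty$ or $\lambda$ and all the $m_\ell$ converge. The same symbols denote the limits. When $m_1$ is bounded, Theorem~\ref{clt} and the method of moments give convergence in distribution. For large $m_1$ we use, for $i\neq j$,
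\begin{equation}\label{cheb}
\E[T_{(i,j)}]=m_1,\qquad\mathrm{Var}[T_{(i,j)}]=\tau^2+2\vc(\bT)^T\bO\,\vc(\bT)\leq\tau^2+2\tau m_1 .
\end{equation}

\section{Proof of Theorem~\ref{student}}\label{appB}
By scale invariance take $\tau=1$. Under $\mathrm H_0$, the first rule has limiting size $\alpha/2$. If $v_\ell>0$, the second rule is in the limit stricter than a Student test of size $\alpha/2$. If $v_\ell=0$, its left side tends to zero and its right side has an almost surely positive limit. This proves the claim about the level.

If $m_1\to\infty$, then~(\ref{cheb}) gives $T_{(i,j)}/m_1\to1$ in probability for all $i\neq j$, so the first rule rejects with probability tending to one. Otherwise, since $K_\ell\geq(N-1)^{2\ell}/(4\ell)$,
$$\sqrt{K_\ell}\,m_\ell\geq A_\ell:=\frac{(\rho+\varepsilon)^\ell}{2\sqrt\ell}.$$
In the limit distribution, $\sqrt{K_\ell}(\bar T_\ell-m_\ell)$ and $\hat\sigma_\ell$ both have second moment $v_\ell\leq\rho^{2\ell-2}$. As $\rho\leq1$,
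\begin{equation}\label{ratio}
\frac{\rho^{\ell-1}}{(\rho+\varepsilon)^\ell}\leq\varepsilon^{-1}(1+\varepsilon)^{1-\ell}.
\end{equation}
Also $\E[\hat\sigma_1^2]=1$, so $(\hat\sigma_1/\ell)^\ell\leq(\varepsilon/2)^\ell$ with probability at least $1-4/(\varepsilon\ell)^2$. The quantiles $q_\ell$ are bounded in terms of $\alpha$. Hence the centred left side and the right side of the second rule, divided by $A_\ell$, tend to zero in probability as $\ell\to\infty$, uniformly over the limiting parameters.\qed

\section{Upper Bounds in Theorem~\ref{minimax}}\label{appC}
It is enough to bound the limiting error probabilities of a fixed rejection rule along every sequence with $d(F)\to0$ and $\tau\to1$. Indeed, a failure of the resulting bound on $\overline{\mathcal R}$ would produce such a sequence by a diagonal choice with $\eta\downarrow0$.

Fix $L\geq1$ and $\delta>0$. By~(\ref{cheb}), we can choose $C$ such that the rule
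$$\text{(A)}\qquad T_{(1,2)}>C$$
has limiting size at most $\delta$, and limiting power at least $1-\delta$ when $m_1\geq2C$. Both tests below include (A), so only alternatives with $m_1\leq2C$ remain to be considered.

\medskip\noindent\emph{Part (a).} Let $B$ be the sum of $\beta_\ell$ over odd $\ell\leq L$. By Theorem~\ref{clt}, the sum of $s^\ell S_\ell/(2\ell)$ over odd $\ell\leq L$ has a normal limit with variance in $[\beta_1,B]$. Its mean is zero under $\mathrm H_0$ and at least $B$ when $\lambda\geq s$. Reject if this sum exceeds $B/2$ or if (A) holds. Each limiting error probability is at most $\Phi(-\sqrt B/2)+\delta$. Let $\delta\to0$ and $L\to\infty$.

\medskip\noindent\emph{Part (b).} Put $\omega_L^2=\sum_{\ell\leq L}\beta_\ell$, $e_\ell=1\{2\ell\leq L\}$ and
$$\Lambda_L=\sum_{\ell\leq L}\frac{s^\ell S_\ell}{2\ell}.$$
Since $\tilde v_\ell=v_\ell$, the limit of $\Lambda_L$ is normal with mean and variance
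\begin{equation}\label{Lam}
\mu=\sum_{\ell\leq L}\frac{s^\ell D_\ell m_\ell}{2\ell}+\frac12\sum_{\ell\leq L}e_\ell\beta_\ell v_\ell,\qquad \sigma^2=\sum_{\ell\leq L}\beta_\ell v_\ell\geq\beta_1 .
\end{equation}
The first sum in $\mu$ is zero under $\mathrm H_0$ and at least $\omega_L^2$ under the alternative. The second sum is unknown. We show first that knowledge of $\rho$ is enough to choose a critical value.

The squared singular values of $\m R/\tau$ sum to one, so all but the largest are at most $1/2$. Hence, in the limit and for $\ell\geq2$,
$$\rho^{2\ell}\leq v_\ell\leq\rho^{2\ell}+\tfrac12(1-\rho^2)\leq\bar v_\ell(\rho):=\tfrac13(2+\rho^{2\ell}).$$
With $\bar v_1=v_1=1$, we have $v_\ell\leq\bar v_\ell$ and $2+v_\ell-3\bar v_\ell\geq0$ for all $\ell$. Define
$$z(\rho)=\frac{\omega_L^2}4+\sum_{\ell\leq L}\beta_\ell\Big(\frac14+\frac{e_\ell}2\Big)\bar v_\ell(\rho).$$
We use $\omega_L\sigma/2\leq(\omega_L^2+\sigma^2)/4$. Under $\mathrm H_0$, it gives $\mu+\omega_L\sigma/2\leq z(\rho)$. Under the alternative, it gives
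\begin{align*}
\mu-\frac{\omega_L\sigma}2-z(\rho)&\geq\sum_{\ell\leq L}\beta_\ell\Big\{\frac12-\frac{v_\ell+\bar v_\ell}4-\frac{e_\ell(\bar v_\ell-v_\ell)}2\Big\}\\
&\geq\frac14\sum_{\ell\leq L}\beta_\ell(2+v_\ell-3\bar v_\ell)\geq0 .
\end{align*}
Thus both limiting error probabilities of the rule $\Lambda_L>z(\rho)$ are at most $\Phi(-\omega_L/2)$.

It remains to estimate $\rho$. Choose $\zeta\in(0,1/2)$ such that $z$ varies by at most $\delta\sqrt{\beta_1}$ on subintervals of $[0,1]$ of length $2\zeta$. Let $U_k$ be the trace of the word $(1,2,\ldots,1,2)$ of order $k$. For odd $k$, the limits of the $U_k$ are independent $\mathrm N(m_k,kv_k)$ variables. Fix $J$ with $2^{-J}\leq\delta$. For a large odd $k_0$, put $\hat\rho=\min(1,|U_{k_0}|^{1/k_0})$. Our test rejects if (A) holds or if one of the following holds:
$$\text{(B)}\quad U_k>s^k/2\ \text{ for all }k\in\{k_0,k_0+2,\ldots,k_0+2J-2\};\qquad\text{(C)}\quad\Lambda_L>z(\hat\rho).$$

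Under $\mathrm H_0$, rule (B) has limiting probability at most $2^{-J}$. Suppose that $\lambda\geq\max(s,\rho+\zeta)$. Then $m_k-s^k/2\geq(\rho+\zeta)^k/2$ and $kv_k\leq k\rho^{2k-2}$. By~(\ref{ratio}) with $\varepsilon=\zeta$, rule (B) has limiting probability at least $1-\delta$ once $k_0$ is large, uniformly in the parameters.

In all remaining cases, including $\mathrm H_0$, we have $\lambda\leq\rho+\zeta$ and $m_1\leq2C$, so $m_k\leq2C(\rho+\zeta)^{k-1}$. In the limit distribution, Markov's inequality gives
$$\Pr\{|U_k|\geq(\rho+2\zeta)^k\}\leq\frac{2C+\sqrt k}{2\zeta}\Big(\frac{1+\zeta}{1+2\zeta}\Big)^{k-1}.$$
If $\rho>2\zeta$, then $kv_k\geq\rho^{2k}$ and the bound on the normal density give $\Pr\{|U_k|\leq(\rho-2\zeta)^k\}\leq(1-2\zeta)^k$. Hence, for large $k_0$ and uniformly in the parameters, $|\hat\rho-\rho|\leq2\zeta$ with limiting probability at least $1-\delta$. Since $\sigma^2\geq\beta_1$, replacing $z(\rho)$ by $z(\hat\rho)$ adds at most $2\delta$ to either error probability.

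Altogether, $\overline{\mathcal R}\leq2\Phi(-\omega_L/2)+6\delta$. Let $\delta\to0$ and $L\to\infty$.\qed

\section{Lower Bound in Theorem~\ref{minimax}}\label{appD}
We may assume that $(N-1)s<1$. Let $n=\min(r,p)\geq3$. We construct $n\times n$ data matrices $\m O_i$ and set $\m X_i=\m E_1\m O_i\m E_2^T$, where $\m E_1$ and $\m E_2$ have orthonormal columns and $\m P\m E_2=\m E_2$. This embedding, like any orthogonal change of row or column basis, preserves $d(F)$, $\tau$, $\rho$, $\lambda$, full symmetry and every $T_w$.

\subsection{The least favourable family}
For $\theta\in[0,1)$ and unit vectors $\m u$ and $\m v$, let $F_{\theta,\m u,\m v}$ have density $h(\m u^T\m O\m v)$ with respect to Haar measure on the orthogonal group $O(n)$. Here
$$h(y)=\frac{1-\theta^2}{(1-2\theta y+\theta^2)^{n/2}}$$
is the Poisson kernel of the unit ball, and $\theta=0$ gives Haar measure. We use two standard facts (Axler, Bourdon and Ramey, 2001, Chapters 1 and 5). First, under $F_{\theta,\m u,\m v}$ we have $\E[f(\m O\m v)]=f(\theta\m u)$ for every harmonic polynomial $f$. Second, $h(\m u^T\m x)=\sum_{k\geq0}\theta^kZ_k(\m u,\m x)$ absolutely and uniformly on the sphere. In this series $Z_k$ is the reproducing kernel of the spherical harmonics of degree $k$, and $|Z_k|\leq Z_k(\m u,\m u)=d_k$, the dimension of that space.

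\begin{lemma}\label{family}
The distribution $F_{\theta,\m u,\m v}$ has mean $\theta\m u\m v^T$ and a fully symmetric covariance matrix. As $n\to\infty$, its errors satisfy~(\ref{cov}) and~(\ref{mom}), and $\tau,\rho\to1$, uniformly in $\theta$, $\m u$ and $\m v$.
\end{lemma}

\noindent\emph{Proof.} Take $\m u=\m v=\m e_1$. The distribution is invariant under orthogonal transformations of the last $n-1$ rows and of the last $n-1$ columns. Sign changes show that distinct entries are uncorrelated, and that only $O_{11}$ can have a nonzero mean. Hence $\bO$ is diagonal, and therefore fully symmetric.

The harmonic polynomials $x_1$ and $nx_1^2-\|\m x\|^2$ give $\E[O_{11}]=\theta$ and $\mathrm{Var}[O_{11}]=(1-\theta^2)/n$. Every other entry is one of $n-1$ exchangeable entries of a unit vector, so its variance is at most $1/(n-1)$. The variances sum to $n-\theta^2$. Therefore
$$1-1/n\leq\rho\leq\tau\leq n/(n-1),$$
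and the left side of~(\ref{cov}) is $O(1/n)$.

For~(\ref{mom}), note that the first row and column contribute to $\langle\m W_1,\m W_2\rangle$ a bounded variable with second moment $O(1/n)$. The rest is $\langle\m C_1,\m C_2\rangle$, where $\m C_i$ is the lower right block of $\m O_i$ of order $n-1$. Its singular values are $y_i=|(\m O_i)_{11}|$ and $n-2$ ones. By invariance, we may write in distribution
$$\m C_i=\m H_i-(1-y_i)\m a_i\m b_i^T,\qquad\m H_i=\m A_i\m B_i^T,$$
where the $\m A_i$ and $\m B_i$ are independent Haar matrices, independent of the $y_i$, with first columns $\m a_i$ and $\m b_i$. Then
$$\langle\m C_1,\m C_2\rangle=\tr(\m H_1^T\m H_2)-(1-y_1)\m a_1^T\m C_2\m b_1-(1-y_2)\m a_2^T\m H_1\m b_2 .$$
The last two terms are bounded by one and have second moments at most $1/(n-1)$. All the remainders thus tend to zero in every $L^k$. The first term is the trace of a Haar orthogonal matrix, whose moments converge to those of $\mathrm N(0,1)$ (Diaconis and Shahshahani, 1994).\qed

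Now set $\theta=\sqrt s$. Under $\mathbb P_0$, let the $\m O_i$ be i.i.d.\ Haar. Under $\mathbb P_1$, draw independent uniform unit vectors $\m u$ and $\m v$, and then draw the $\m O_i$ i.i.d.\ from $F_{\theta,\m u,\m v}$. By Lemma~\ref{family}, for each $\eta>0$ all the error distributions involved eventually lie in $\mathcal F(\eta)$, and $\lambda=s$ under each alternative. In both parts of the theorem, therefore, for large $n$,
\begin{equation}\label{bayes}
\mathcal R(\eta)\geq\E_0[\min(1,\mathcal L)],\qquad\mathcal L=\frac{d\mathbb P_1}{d\mathbb P_0}=\E_{\m u,\m v}\prod_{i=1}^Nh(\m u^T\m O_i\m v).
\end{equation}

\subsection{The second moment}
\begin{lemma}\label{second}
For all $n\geq3$, $N\geq2$ and $s<1/(N-1)$, we have $\E_0[\mathcal L^2]\leq\exp(\omega^2)$.
\end{lemma}

\noindent\emph{Proof.} The spaces of spherical harmonics are absolutely irreducible and pairwise inequivalent representations of $O(n)$. The function $Z_k(\m u,\m O\m v)$ is a matrix coefficient of the $k$-th of them. Schur's orthogonality relations give
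$$\E_0[h(\m u^T\m O\m v)h(\m u'^T\m O\m v')]=\sum_{k\geq0}s^k\frac{Z_k(\m u,\m u')Z_k(\m v,\m v')}{d_k}.$$
Put $f_k(\m x)=Z_k(\m x,\m e_1)/\sqrt{d_k}$, so that $\E[f_k(\m u)^2]=1$. Raise the last display to the power $N$ and average over four independent uniform vectors. This gives
\begin{equation}\label{series}
\E_0[\mathcal L^2]=\sum_{k_1,\ldots,k_N\geq0}s^{k_1+\cdots+k_N}\Big(\E\prod_{i=1}^Nf_{k_i}(\m u)\Big)^2 .
\end{equation}

We compare this series term by term with a normal analogue. Let $H_k$ be the orthonormal Hermite polynomials and let $\xi\sim\mathrm N(0,1)$. We claim that
\begin{equation}\label{compare}
\Big|\E\prod_if_{k_i}(\m u)\Big|\leq\E\prod_iH_{k_i}(\xi).
\end{equation}
Let $q=\sum_ik_i$, which we may take to be positive. Divide $q$ points into groups of sizes $k_1,\ldots,k_N$, and let $\nu$ count the perfect matchings with no pair inside a group. By the diagram formula (Janson, 1997, Chapter 3), the right side of~(\ref{compare}) is $\nu/\prod_i\sqrt{k_i!}$.

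Extend $f_k$ to a homogeneous harmonic polynomial $\langle A_k,\m x^{\otimes k}\rangle$, where the tensor $A_k$ is symmetric and has zero trace over any two indices. Let $\m g\sim\mathrm N(\m 0,\m I_n)$, whose length and direction are independent. In Wick's formula, every matching with a pair inside one $A_k$ contributes zero. Hence $k!\,\|A_k\|^2=\E[f_k(\m g)^2]=\E\|\m g\|^{2k}$. For the same reason, and by Lemma~\ref{net},
$$\E\|\m g\|^q\,\Big|\E\prod_if_{k_i}(\m u)\Big|=\Big|\E\prod_if_{k_i}(\m g)\Big|\leq\nu\prod_i\|A_{k_i}\|=\frac{\nu}{\prod_i\sqrt{k_i!}}\prod_i\big(\E\|\m g\|^{2k_i}\big)^{1/2}.$$
If $\nu=0$, this proves~(\ref{compare}). If $\nu>0$, then $2k_i\leq q$ for all $i$. Lyapunov's inequality then gives $(\E\|\m g\|^{2k_i})^{1/2}\leq(\E\|\m g\|^q)^{k_i/q}$, and~(\ref{compare}) again follows.

Let $\xi'$ be an independent copy of $\xi$. Hypercontractivity (Janson, 1997, Chapter 5) gives $\|H_k(\xi)H_k(\xi')\|_{L^N}\leq(N-1)^k$. Since $(N-1)s<1$, the series $\Psi=\sum_ks^kH_k(\xi)H_k(\xi')$ converges absolutely in $L^N$. By~(\ref{series}) and~(\ref{compare}), $\E_0[\mathcal L^2]\leq\E[\Psi^N]$. With $\xi_\pm=(\xi\pm\xi')/\sqrt2$, Mehler's formula reads
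$$\Psi=(1-s^2)^{-1/2}\exp\Big\{\frac{s\xi_+^2}{2(1+s)}-\frac{s\xi_-^2}{2(1-s)}\Big\}.$$
Consequently,
\begin{align*}
\E[\Psi^N]&=(1-s^2)^{-N/2}\Big(1-\frac{Ns}{1+s}\Big)^{-1/2}\Big(1+\frac{Ns}{1-s}\Big)^{-1/2}\\
&=(1-s^2)^{-(N-1)/2}\{1-(N-1)^2s^2\}^{-1/2},
\end{align*}
which equals $\exp(\omega^2)$ by~(\ref{omega}).\qed

\subsection{From the second moment to the risk}
\begin{lemma}\label{cond}
Suppose that $\limsup\E_0[\mathcal L^2]\leq\exp(\omega^2)$. Suppose also that some statistic $\Lambda$ converges in distribution to $\mathrm N(\mu,\psi^2)$ under $\mathbb P_0$ and to $\mathrm N(\mu+\psi^2,\psi^2)$ under $\mathbb P_1$, where $\psi>0$. Then
$$\liminf\E_0[\min(1,\mathcal L)]\geq2\Phi(-\psi/2)-\{\exp(\omega^2)-\exp(\psi^2)\}^{1/2}.$$
\end{lemma}

\noindent\emph{Proof.} Let $f(y)=\exp(y-\mu-\psi^2/2)$ be the likelihood ratio of the two limits, and let $f_A=\min(f,A)$ for $A\geq1$. Write $\E_*$ for expectation under $\mathrm N(\mu,\psi^2)$. The function $f_A$ is bounded and continuous, and $\E_0[\mathcal Lf_A(\Lambda)]=\E_1[f_A(\Lambda)]$. Hence
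$$\limsup\E_0[\{\mathcal L-f_A(\Lambda)\}^2]\leq\exp(\omega^2)-2\E_*[ff_A]+\E_*[f_A^2].$$
As $A\to\infty$, the right side tends to $\exp(\omega^2)-\exp(\psi^2)$. Moreover, $\E_0[\min\{1,f_A(\Lambda)\}]\to\E_*[\min(1,f)]=2\Phi(-\psi/2)$. The claim follows because $\min(1,\cdot)$ is $1$-Lipschitz.\qed

The distribution of $\Lambda_L$ under $F_{\theta,\m u,\m v}$ does not depend on $(\m u,\m v)$. Lemma~\ref{family} gives $v_\ell\to1$ under both hypotheses. Also $m_\ell=0$ under $\mathbb P_0$ and $m_\ell=s^\ell$ under $\mathbb P_1$. By~(\ref{Lam}) and Lemma~\ref{second}, Lemma~\ref{cond} applies to $\Lambda_L$ with $\psi=\omega_L$. Letting $L\to\infty$ and using~(\ref{bayes}) gives $\underline{\mathcal R}\geq2\Phi(-\omega/2)$.\qed

\section{Proof of Corollary~\ref{large}}
Fix $N_0\geq2$ and form $N_0$ disjoint groups of $b=\lfloor N/N_0\rfloor$ subjects. Replace each group by $b^{-1/2}$ times its sum. The new matrices are i.i.d.\ with mean $\sqrt b\,\bT$ and the same covariance matrix. Their $k$-th cumulant tensors are multiplied by $b^{1-k/2}\leq1$ for $k\geq3$. By Lemma~\ref{tensor}, conditions~(\ref{cov}) and~(\ref{mom}) are preserved.

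For the upper bounds, take $0<t'<\min(t,1)$. Eventually $b\lambda\geq t'/N_0$, so the tests of Appendix~\ref{appC} apply with $(N_0,t'/N_0)$ in place of $(N,s)$. As $N_0\to\infty$, the corresponding $\beta_\ell$ tend to $t'^{2\ell}/(2\ell)$. Now let $t'\uparrow\min(t,1)$. If $t\geq1$, the sum over odd $\ell$ diverges, so $\overline{\mathcal R}=0$. If $t<1$, the full sum tends to $\omega_\infty^2$, which gives the upper bound under full symmetry.

For the lower bound, let $t<1$ and use the family of Appendix~\ref{appD} with $\theta^2=t/N$. Lemma~\ref{family} is uniform in $\theta$, and Lemma~\ref{second} gives $\limsup\E_0[\mathcal L^2]\leq\exp(\omega_\infty^2)$. Apply Lemma~\ref{cond} to $\Lambda_L$ computed from the $N_0$ group sums with $t/N_0$ in place of $s$. Its parameter $\psi$ tends to $\omega_\infty$ as first $N_0$ and then $L$ tend to infinity.\qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}\small
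\item Allen, G. I. and Tibshirani, R. (2010). Transposable regularized covariance models with an application to missing data imputation. \emph{Ann. Appl. Statist.} 4.
\item Axler, S., Bourdon, P. and Ramey, W. (2001). \emph{Harmonic Function Theory}, 2nd edition. Springer.
\item Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. \emph{Statist. Sinica} 6.
\item Baik, J., Ben Arous, G. and P\'ech\'e, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33.
\item Banerjee, D. and Ma, Z. (2022). Optimal signal detection in some spiked random matrix models: likelihood ratio tests and linear spectral statistics. \emph{Ann. Statist.} 50.
\item Bao, Z., Cheong, K. M., Lee, J. and Li, Y. (2025). Signal detection from spiked noise via asymmetrization. arXiv:2504.19450.
\item Bordenave, C. and Collins, B. (2019). Eigenvalues of random lifts and polynomials of random permutation matrices. \emph{Ann. of Math.} 190.
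\item Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Ann. Statist.} 38.
\item Chen, Y., Cheng, C. and Fan, J. (2021). Asymmetry helps: eigenvalue and eigenvector analyses of asymmetrically perturbed low-rank matrices. \emph{Ann. Statist.} 49.
\item De, D. and Kunisky, D. (2025). Computational and statistical lower bounds for low-rank estimation under general inhomogeneous noise. arXiv:2510.08541.
\item Diaconis, P. and Shahshahani, M. (1994). On the eigenvalues of random matrices. \emph{J. Appl. Probab.} 31A.
\item Ding, J., Hopkins, S. B. and Steurer, D. (2020). Estimating rank-one spikes from heavy-tailed noise via self-avoiding walks. arXiv:2008.13735.
\item Dubach, G. and Peled, Y. (2021). On words of non-Hermitian random matrices. \emph{Ann. Probab.} 49.
\item Gneiting, T. (2002). Nonseparable, stationary covariance functions for space--time data. \emph{J. Amer. Statist. Assoc.} 97.
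\item Janson, S. (1995). Random regular graphs: asymptotic distributions and contiguity. \emph{Combin. Probab. Comput.} 4.
\item Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\item Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. \emph{Ann. Statist.} 45.
\item Li, J. (2023). Finite sample $t$-tests for high-dimensional means. \emph{J. Multivariate Anal.} 196.
\item Mingo, J. A. and Speicher, R. (2006). Second order freeness and fluctuations of random matrices I. \emph{J. Funct. Anal.} 235.
\item Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. \emph{Ann. Statist.} 41.
\item Redelmeier, C. E. I. (2014). Real second-order freeness and the asymptotic real second-order freeness of several real matrix models. \emph{Int. Math. Res. Not.} arXiv:1101.0422.
\item Schenker, J. and Schulz-Baldes, H. (2007). Gaussian fluctuations for random matrices with correlated entries. \emph{Int. Math. Res. Not.} arXiv:math-ph/0607028.
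\item Touloumis, A., Tavar\'e, S. and Marioni, J. C. (2015). Testing the mean matrix in high-dimensional transposable data. \emph{Biometrics} 71. arXiv:1404.7683.
\item Van Loan, C. F. and Pitsianis, N. (1993). Approximation with Kronecker products. In \emph{Linear Algebra for Large Scale and Real-Time Applications}. Kluwer.
\item Zhang, Y. and Mondelli, M. (2024). Matrix denoising with doubly heteroscedastic noise: fundamental limits and optimal spectral methods. arXiv:2405.13912.
\end{list}

\end{document}
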